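\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\qedb}{\hfill$\square$}

\title{\alg{CANITA} at Its Limit: Tight Rates for Two-Sequence\\ Acceleration with Communication Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated gradient methods tolerate some communication compression without slowing down. With $n$ machines and compression parameter $\omega\le n$, the \alg{CANITA} method of Li and Richt\'arik has leading error term $O\big((1+\sqrt{\omega^3/n})LR^2/T^2\big)$ after $T$ rounds, where $L$ is the smoothness constant and $R$ is the initial distance to a solution. Compression is therefore free up to $\omega=n^{1/3}$. The same threshold once appeared in the analysis of \alg{ADIANA}, where it turned out to be an artifact, and the best known lower bound has only $\omega^2/n$ in place of $\sqrt{\omega^3/n}$. We prove that for \alg{CANITA} the threshold is real, by giving a \emph{matching lower bound} on one-dimensional quadratics with random sparsification. The bound allows arbitrary time-varying, horizon-dependent parameters, provided that the average stepsize is $O(1/L)$ and the momentum does not forget exponentially fast. It also allows any rule for learning the gradient shifts that changes only transmitted coordinates. At $\omega=\sqrt n$, all these methods lose a factor $n^{1/8}$ in rounds against the optimum. We then show that one extra term, a long step along the average shift, raises the threshold to the optimal $n^{1/2}$.
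\end{abstract}

\section{Introduction}

In distributed and federated learning, many machines train a common model on data that stay where they were collected. The task is usually written as
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
where only machine $i$ has access to $f_i$. We fix a minimizer $x^*$ and measure accuracy in expectation.

\begin{definition}
An $\epsilon$-solution of \eqref{eq:prob} is a random point $\widehat x$ with $\E[f(\widehat x)]-f(x^*)\le\epsilon$.
\end{definition}

The communication needed to find such a point depends on the length of the messages and on the number of rounds. Compression reduces the former and acceleration the latter. This paper concerns a limit on how well they combine.

\subsection{Methods with compressed gradients}

\alg{QSGD} \cite{qsgd} replaces each local gradient by a short unbiased estimate with relative variance $\omega$. \alg{DIANA} \cite{diana} compresses the difference between the local gradient and a learned \emph{shift}, so that the noise vanishes at the solution. \alg{ADIANA} \cite{adiana} accelerated this scheme for strongly convex problems, and \alg{CANITA} \cite{canita} was the first method to do so for general convex problems. The round complexities proved in both papers contain the factor $\omega^{3/4}/n^{1/4}$, which is bounded exactly when $\omega=O(n^{1/3})$.

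\subsection{Methods with two or three sequences}

Nesterov's method \cite{nesterov} queries the gradient at a combination of two sequences. \alg{Katyusha} \cite{katyusha} adds a third, slowly moving sequence to cope with variance-reduced gradients, and \alg{ADIANA} inherits this design. \alg{MiG} \cite{mig} and \alg{ANITA} \cite{anita} showed that two sequences suffice for serial finite-sum optimization if one of them is updated rarely. \alg{CANITA} is built on this simpler design.

\subsection{Can better tuning move the threshold $n^{1/3}$?}

He, Huang and Yuan \cite{he} removed the factor $\omega^{3/4}/n^{1/4}$ from the bound for \alg{ADIANA} by refining its analysis. In the general convex case they obtained the leading term $(1+\omega/\sqrt n)\sqrt{LR^2/\epsilon}$ and proved it optimal for linear-span algorithms. One might expect that \alg{CANITA} can be improved in the same way.

\begin{quote}\emph{Is the threshold $n^{1/3}$ a feature of the analysis of \alg{CANITA}, or of the method? We show that it is a feature of the method, shared by a broad family of two-sequence methods.}\end{quote}

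To our knowledge, the lower bound of \cite{he} is the strongest one previously available for \alg{CANITA}. The closest results in spirit show that heavy-ball or Nesterov momentum can fail to accelerate, or can diverge, under sampling noise \cite{kidambi,assran,dang}. They concern constant parameters and plain stochastic gradients. Here the noise is variance-reduced and every parameter may change in every round, so there is no fixed iteration matrix whose spectral radius decides the matter.

\begin{table}[t]
\centering
\caption{Coefficient of $LR^2/T^2$ in the worst-case error, for $1\le\omega\le n$. Its square root multiplies $\sqrt{LR^2/\epsilon}$ in the number of rounds.}\label{tab}
\medskip\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
\bf Algorithms & \bf Coefficient & \bf Threshold for $\omega$ & \bf Source\\\hline
\alg{CANITA} & $O(1+\sqrt{\omega^3/n})$ & at least $n^{1/3}$ & \cite{canita}\\\hline
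\alg{ADIANA} & $O(1+\omega^2/n)$ & at least $n^{1/2}$ & \cite{he}\\\hline
Linear-span methods & $\Omega(1+\omega^2/n)$ & at most $n^{1/2}$ & \cite{he}\\\hline\hline
\alg{CANITA}, any regular schedule and lazy shifts & $\Omega(1+\sqrt{\omega^3/n})$ & at most $n^{1/3}$ & Theorem~\ref{thm:detail}\\\hline
\alg{CANITA-LS} & $O(1+\omega^2/n)$ & at least $n^{1/2}$ & Theorem~\ref{thm:ls}\\\hline
\end{tabular}
\end{table}

\section{Summary of Contributions}

Our main result is a lower bound for \alg{CANITA} (Algorithm~\ref{alg:canita}) and its variants. We complement it with a small modification (Algorithm~\ref{alg:ls}) that escapes the bound. Table~\ref{tab} compares both with earlier work.

\subsection{A matching lower bound for \alg{CANITA}}

For $1\le\omega\le n$, the best coefficient of $LR^2/T^2$ that \alg{CANITA} attains over all regular schedules (Definition~\ref{def:regular}) is
\[
\Theta\Big(1+\sqrt{\omega^3/n}\Big).
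\]
This exceeds the lower bound of \cite{he} throughout the range $n^{1/3}\ll\omega\ll n$, and it separates \alg{CANITA} from \alg{ADIANA}. The ratio of the round counts is largest at $\omega=\sqrt n$, where it has order $n^{1/8}$. The underlying Theorem~\ref{thm:main} is non-asymptotic and needs no monotonicity of the parameters. It also covers long steps: an average stepsize $S/L$ weakens the bound by only a factor $\sqrt S$.

\subsection{More compression for free with one extra term}

At $\omega=\sqrt n$, Theorem~\ref{thm:main} leaves room for the optimal rate only if the average step has order $\omega/L$ or more. We show that such a step can be taken safely along the average shift, which the server already stores. The resulting method has the optimal coefficient $O(1+\omega^2/n)$ and uses one gradient and one message per machine per round. This coefficient is known from \cite{he}. The construction shows how little must be changed to reach it.

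\subsection{Proof technique}

We track the \emph{determinant} of the second-moment matrix of the two sequences. Without noise it evolves by explicit scalar factors, whatever the schedule. We prove that compression multiplies it by an additional factor whenever the method swings faster than the shifts can follow. A schedule with many such swings blows up. A schedule with few of them behaves, on a suitable range of curvatures, like a polynomial of degree $O(T/\omega)$, and Bernstein's inequality then limits its speed. The use of polynomial inequalities against oblivious methods is classical; see \cite{arjevani}. The new step is to show that stability under compression forces a low effective degree.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm. Logarithms are natural, and $O$, $\Omega$ and $\Theta$ hide absolute constants only.

\subsection{Assumptions on the compressors}

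\begin{definition}
A random map $\cC:\R^d\to\R^d$ is an \emph{$\omega$-compressor} if $\E[\cC(x)]=x$ and $\E\|\cC(x)-x\|^2\le\omega\|x\|^2$ for all $x$. It is an \emph{$\omega$-sparsifier} if $\cC(x)=(1+\omega)\,\xi\odot x$, where the random mask $\xi\in\{0,1\}^d$ does not depend on $x$ and keeps each coordinate with probability $1/(1+\omega)$.
\end{definition}

Every $\omega$-sparsifier is an $\omega$-compressor. Compressors used by different machines or in different rounds are independent. Our lower bounds hold for every $\omega$-sparsifier in every dimension, including the following two.

\paragraph{Example 1 (Random sparsification).} The mask keeps $d/(1+\omega)$ uniformly chosen coordinates.

\paragraph{Example 2 (Random participation).} The mask keeps all coordinates with probability $1/(1+\omega)$ and none otherwise.

\subsection{Assumptions on the functions}

\begin{assumption}\label{asp:f}
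Each $f_i$ is convex with $L$-Lipschitz gradient. The starting point satisfies $\|x^0-x^*\|\le R$ and $H^0:=\frac1n\sum_i\|\nabla f_i(x^0)\|^2\le L^2R^2$.
\end{assumption}

The last condition normalizes the initial shift error, which also enters the guarantee of \cite{canita}. Our hard instances are indexed by an integer $1\le k\le n$ and a curvature $0<\lambda\le kL/n$:
\begin{equation}\label{eq:inst}
\mathcal Q(k,\lambda):\qquad f_i(x)=\frac{n\lambda}{2k}x_1^2\quad(i\le k),\qquad f_i=0\quad(i>k),\qquad x^0=(R,0,\dots,0).
\end{equation}
They satisfy Assumption~\ref{asp:f}, with $f(x)=\frac\lambda2x_1^2$ and $x^*=0$.

\section{The Algorithms}

\subsection{Description of the methods}

Algorithm~\ref{alg:canita} is \alg{CANITA} started from zero shifts. A \emph{schedule} is a deterministic choice of $\eta_t>0$, $\theta_t\in(0,1)$, $p_t\in[0,1]$ and $\alpha_t\in\R$. It may depend on $n,\omega,L,R$ and on the horizon. The operator $\widetilde\cC_i^t$ is either the same realization as $\cC_i^t$ or an independent copy. The coins $\chi_t$ are independent of each other and of the compressors.

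\begin{algorithm}[h]
\caption{\alg{CANITA} \cite{canita}}\label{alg:canita}
\begin{algorithmic}[1]
\STATE $w^0=x^0$ and $h_i^0=0$ for all $i$
\FOR{$t=0,1,2,\dots$}
\STATE $y^t=\theta_tx^t+(1-\theta_t)w^t$
\STATE $g^t=\frac1n\sum_i\big(h_i^t+\cC_i^t(\nabla f_i(y^t)-h_i^t)\big)$
\STATE $h_i^{t+1}=h_i^t+\alpha_t\widetilde\cC_i^t(\nabla f_i(w^t)-h_i^t)$ for all $i$\label{line:shift}
\STATE $x^{t+1}=x^t-\frac{\eta_t}{\theta_t}g^t$
\STATE $w^{t+1}=w^t+\chi_t\theta_t(x^{t+1}-w^t)$, where $\chi_t\sim\mathrm{Bernoulli}(p_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The lower bound uses only the following property of Line~\ref{line:shift}, so that line may be replaced by any rule that has it.

\begin{assumption}[Lazy shifts]\label{asp:lazy}
The shift $h_i^{t+1}$ is an arbitrary function of the instance and of the history through round $t$. It agrees with $h_i^t$ in every coordinate dropped by both $\cC_i^t$ and $\widetilde\cC_i^t$.
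\end{assumption}

Algorithm~\ref{alg:ls} adds the long step $-\gamma_th^t$ to the query point. With $\gamma_t=0$ it is Algorithm~\ref{alg:canita} with $p_t=1$ and a lazy shift rule, so this term alone takes it outside the family covered by the lower bound.

\begin{algorithm}[h]
\caption{\alg{CANITA} with a long step (\alg{CANITA-LS})}\label{alg:ls}
\begin{algorithmic}[1]
\STATE $w^0=x^0$ and $h_i^0=0$ for all $i$; the server maintains $h^t=\frac1n\sum_ih_i^t$
\FOR{$t=0,1,2,\dots$}
\STATE $y^t=\theta_tx^t+(1-\theta_t)w^t-\gamma_th^t$
\STATE Machine $i$ sends $\Delta_i^t=\cC_i^t(\nabla f_i(y^t)-h_i^t)$ and sets $h_i^{t+1}=h_i^t+\alpha_t\Delta_i^t$
\STATE $g^t=h^t+\frac1n\sum_i\Delta_i^t$
\STATE $x^{t+1}=x^t-\frac{\eta_t}{\theta_t}g^t$ and $w^{t+1}=y^t-\eta_tg^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The two-sequence family vs existing methods}\label{sec:family}

With $p_t=1$, Algorithm~\ref{alg:canita} is Nesterov's method driven by a \alg{DIANA}-type estimator. With $p_t\in\{0,1\}$ it updates $w^t$ in deterministic epochs.

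The family also contains finite-sum methods. Take the sparsifier of Example~2 and let each participating machine set $h_i^{t+1}=\nabla f_i(y^t)$. Then $g^t$ is the mini-batch \alg{SAGA} estimator with independent sampling and mean batch size $b=n/(1+\omega)$. For $p_t=1$ this is the accelerated scheme of Driggs, Ehrhardt and Sch\"onlieb \cite{driggs}, up to the sampling law and the initial table.

\section{Convergence Results}

Throughout, $F^t:=f(w^t)-f(x^*)$.

\subsection{Generic lower bound}

We define the \emph{memory} of a schedule at time $T$ as
\[
\mu_T:=\frac{L\eta_0}{\theta_0}\;p_{T-1}\theta_{T-1}\prod_{t=0}^{T-2}(1-p_t\theta_t).
\]
When $w^T-w^{T-1}$ is expanded in the estimators $g^t$, this is the mean coefficient of $-g^0/L$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $1\le\omega\le n$, $1\le S\le n/\omega$ and $T\ge\sqrt{n\omega}\log(3n)$. Run Algorithm~\ref{alg:canita} with $\omega$-sparsifiers, any shift rule satisfying Assumption~\ref{asp:lazy}, and any schedule with
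\begin{equation}\label{eq:cond}
\frac1T\sum_{t<T}\eta_t\le\frac SL,\qquad \mu_T\ge e^{-T/\sqrt{n\omega}}.
\end{equation}
Put $k=\lceil\sqrt{n/(\omega S)}\,\rceil$. Then for some $\lambda\in(0,kL/n]$, the iterates on $\mathcal Q(k,\lambda)$ satisfy
\begin{equation}\label{eq:main}
\E\big[F^{T-1}+F^T\big]\ge c\,\sqrt{\frac{\omega^3}{nS}}\;\frac{LR^2}{T^2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} derives the theorem from five lemmas, which are proved in Appendix~\ref{app:lemmas}. We have not optimized $c$, and the proof gives a very small value. The second condition in \eqref{eq:cond} excludes only exponentially small memory. For the schedule of \cite{canita}, $\mu_T$ decays like $T^{-4}$.

The exponent has a simple informal explanation. In $\omega$ rounds, each of the $k$ relevant machines is heard about once. If the iterates swing within that time, the shifts are stale and the second moments grow by a relative amount of order $1/k$. In the same time, at curvature $kL/n$, the gradient steps remove a relative amount $\omega kS/n$. Our choice of $k$ balances the two effects. A stable run can therefore afford only $O(T/\omega)$ swings, which leaves an error of order $(kL/n)R^2(\omega/T)^2$.

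\subsection{Detailed lower bound}

We now specialize to infinite schedules, such as the one in \cite{canita}.

\begin{definition}\label{def:regular}
An infinite schedule is \emph{regular} if $\eta_t\le1/L$ for all $t$, the sequence $\theta_t$ converges, and $\limsup_t(p_t\theta_t)^{1/t}=1$.
\end{definition}

The first condition is required by the generic convergence theorem of \cite{canita}. The second holds for every monotone $\theta_t$. The third says that $p_t\theta_t$ does not decay exponentially.

\begin{theorem}\label{thm:detail}
Let $1\le\omega\le n$ and fix any $\omega$-sparsifier. Let $\mathcal E_T$ be the supremum of $\E[F^T]$ for Algorithm~\ref{alg:canita} over all problems satisfying Assumption~\ref{asp:f}. Then
\[
\inf_{\text{regular schedules}}\ \limsup_{T\to\infty}\ \frac{T^2\,\mathcal E_T}{LR^2}=\Theta\bigg(1+\sqrt{\frac{\omega^3}{n}}\bigg).
\]
The same holds if the infimum also ranges over all shift rules satisfying Assumption~\ref{asp:lazy}.
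\end{theorem}

The proof is in Appendix~\ref{app:detail}. Thus the guarantee that the iterates are $\epsilon$-solutions from round $O(\sqrt{LR^2/\epsilon})$ onward, for all small $\epsilon$, is attainable if and only if $\omega=O(n^{1/3})$.

For the mini-batch \alg{SAGA} methods of Section~\ref{sec:family} with $1\le b\le n/2$, the coefficient is $\Omega(1+n/b^{3/2})$. They need $b=\Omega(n^{2/3})$ to match the full-gradient accelerated rate. This is the batch size at which the analysis of \cite{driggs} permits a stepsize of order $1/L$, whereas \alg{Katyusha} already reaches its full parallel speedup at $b=\sqrt n$ \cite{katyusha}.

\subsection{Convergence result for \alg{CANITA-LS}}

\begin{theorem}\label{thm:ls}
Let Assumption~\ref{asp:f} hold and let $\omega\ge0$. Run Algorithm~\ref{alg:ls} with any $\omega$-compressors and the parameters \eqref{eq:par1}--\eqref{eq:par3}, for which $\eta_t\le1/(3L)$ and $\gamma_t=\Theta((1+\omega)\eta_t)$. There is $t_0=O((1+\omega)\log(2+\omega))$ such that, for all $T>t_0$,
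\[
\E[F^T]=O\bigg(\Big(1+\frac{\omega^2}{n}\Big)\frac{LR^2}{(T-t_0)^2}\bigg).
\]
\end{theorem}

The proof, in Appendix~\ref{app:ls}, shows that $h^t$ encodes a third sequence and then follows the \alg{Katyusha} argument \cite{katyusha}. The geometric warm-up is borrowed from \alg{Varag} \cite{varag}. Stored gradients are also used for acceleration in the extrapolation method of Lan and Zhou \cite{rgem}.

\section{Conclusion}

The leading term proved by Li and Richt\'arik is the true one for their method when $\omega\le n$. Neither a regular schedule nor a better lazy shift rule improves its order, while one long step along the average shift makes it optimal. Our lower bound does not cover schedules with exponentially small memory, such as restarted ones, or parameters chosen from the observed gradients. We do not know whether these can make Algorithm~\ref{alg:canita} optimal on all smooth convex problems.

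\appendix

\section{Deferred Proof for Theorem~\ref{thm:main}}\label{app:main}

On $\mathcal Q(k,\lambda)$ only the first coordinate matters. In Appendices~\ref{app:main}--\ref{app:lemmas}, the symbols $x^t,w^t,y^t,g^t,h_i^t$ and the mask $\xi_i^t$ of $\cC_i^t$ refer to that coordinate. All these random variables take finitely many values. Put
\[
\Pi_t=\prod_{j<t}(1-p_j\theta_j),\qquad o_t=\theta_t\Pi_t,\qquad m_t=\frac{\eta_t}{o_t},\qquad \ell_t=p_to_t,\qquad \tau_t=\sum_{j<t}\ell_j,
\]
so that $\mu_T=Lm_0\ell_{T-1}$. In the variables $v^t=(x^t-w^t)/\Pi_t$ and $u^t=(x^{t+1}-w^t)/\Pi_t$, the algorithm reads
\begin{equation}\label{eq:dyn}
y^t=w^t+o_tv^t,\qquad u^t=v^t-m_tg^t,\qquad w^{t+1}=w^t+\chi_to_tu^t,\qquad v^{t+1}=\frac{1-\chi_t\theta_t}{1-p_t\theta_t}\,u^t.
\end{equation}
Since $\E[g^t]=\lambda\E[y^t]$, round $t$ multiplies the vector $(\E w^t,\E v^t)^\top$ by $M_t(-\lambda)$, where
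\[
M_t(r)=\begin{pmatrix}1&\ell_t\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ r\,m_t&1+r\eta_t\end{pmatrix}.
\]
For an interval of rounds $I=\{s,\dots,s'-1\}$, let $M_I=M_{s'-1}\cdots M_s$. Let $P(r)$ be the top-left entry of $M_{\{0,\dots,T-1\}}(r)$. This polynomial has degree at most $T$, nonnegative coefficients and $P(0)=1$, and it depends only on the schedule. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E[F^T]\ge\tfrac12R^2\,\lambda P(-\lambda)^2\qquad\text{on }\mathcal Q(k,\lambda).
\end{equation}

\subsection{Five lemmas}

For random variables, write $\|X\|_2^2=\E X^2$ and $\Gr(X,Y)=\E X^2\,\E Y^2-(\E XY)^2$. Define
\[
G_0=0,\qquad G_{t+1}=\Gr(w^t,u^t),\qquad z_i^t=\frac{k\,h_i^t}{n\lambda}.
\]
The first lemma describes how the determinant changes in one round.

\begin{lemma}\label{lem:det}
On $\mathcal Q(k,\lambda)$, for all $t\ge0$ we have $\Gr(w^t,v^t)\ge G_t$ and
\[
G_{t+1}\ge(1-\lambda\eta_t)^2G_t+\frac{\omega\lambda^2m_t^2}{k^2}\sum_{i\le k}\|w^t\|_2^2\,\|y^t-z_i^t\|_2^2.
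\]
\end{lemma}

To quantify how much the method swings during $I$, we use
\[
\Gamma(I):=\min_{\tau\in\R}\sum_{t\in I}m_t|\tau_t-\tau|.
\]
Call $I$ \emph{short} if $|I|\le\omega$ and $\lambda\sum_{t\in I}\eta_t\le\frac1{120}$. A short interval is \emph{calm} if $\lambda\Gamma(I)\le1$, and \emph{active} otherwise. Subintervals of calm intervals are calm.

The next lemma is deterministic. It shows that a frozen shift $\bz$ can follow the query points only when $\Gamma(I)$ is small. Here $\wedge$ denotes the determinant of two plane vectors.

\begin{lemma}\label{lem:plane}
Let $I$ start at $s$. Suppose that vectors in $\R^2$ satisfy $\bw_s\wedge\bv_s=1$ and, for $t\in I$,
\begin{equation}\label{eq:plane}
\by_t=\bw_t+o_t\bv_t,\qquad \bv_{t+1}=\bv_t-\lambda m_t\Big(\by_t-\frac{\by_t-\bz}{k}\Big),\qquad \bw_{t+1}=\bw_t+\ell_t\bv_{t+1}.
\end{equation}
Put $r_t=o_t+\|\bw_t\|\|\by_t-\bz\|$. If $\lambda\sum_{t\in I}m_tr_t\le\frac1{60}$, then $\lambda\Gamma(I)\le1$.
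\end{lemma}

Together these give the key estimate: every active interval inflates the determinant.

\begin{lemma}\label{lem:gain}
If $I=\{s,\dots,s'-1\}$ is active, then
\[
G_{s'}\ge\Big(1+\frac{10^{-6}}k\Big)\,G_s\prod_{t\in I}(1-\lambda\eta_t)^2.
\]
\end{lemma}

A calm interval, in contrast, acts like a polynomial of bounded degree.

\begin{lemma}\label{lem:calm}
If $I$ is calm, then $M_I(\lambda)\le3\cdot12^2\,M_I(\lambda/12)$ entrywise.
\end{lemma}

The last lemma turns a growth bound of this kind into an error bound.

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial with nonnegative coefficients and $P(0)=1$. If $P(12r)\le2^JP(r)$ for some $r>0$ and integer $J\ge0$, then
\[
\max_{0\le\lambda'\le r}\lambda'P(-\lambda')^2\ge\frac r{(4J+2)^2}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Lambda=kL/n$ and $X=T/(\omega k)$. We have $k\le n$, $k\le2\sqrt{n/(\omega S)}$ and $T\ge\max\{\omega,2\}$. The hypotheses therefore give
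\begin{equation}\label{eq:X}
\Lambda\sum_{t<T}\eta_t\le4X,\qquad \frac T{\sqrt{n\omega}}\le2X,\qquad \mu_T\ge e^{-2X},\qquad n\le e^{2X}.
\end{equation}

\paragraph{Choice of the curvature.}
For $\eta>0$, the mean of $\log|1-\lambda\eta|$ over $\lambda\in[\Lambda/2,\Lambda]$ is at least $-16\Lambda\eta$. Indeed, if $\Lambda\eta\le\frac12$, the integrand is at least $-2\Lambda\eta$. Otherwise the mean is at least
\[
\frac2{\Lambda\eta}\int_0^2\log|1-z|\,dz=-\frac4{\Lambda\eta}\ge-16\Lambda\eta .
\]
Summing over $t$ and using \eqref{eq:X}, we can fix $\lambda\in[\Lambda/2,\Lambda]$ such that
\begin{equation}\label{eq:damp}
\prod_{t=1}^{T-1}|1-\lambda\eta_t|\ge e^{-64X}.
\end{equation}

\paragraph{Partition of the rounds.}
Let $\{0\}$ be the first block. Split $\{1,\dots,T-1\}$ from left to right, each time taking the shortest interval that is not calm. A calm remainder, if there is one, is the last block. Let $N$ be the number of blocks and $N_a$ the number of active blocks. The block $\{0\}$ is not active, because $\Gamma(\{0\})=0$.

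At most $T/\omega$ blocks have more than $\omega$ rounds. By \eqref{eq:X}, at most $480X$ blocks have $\lambda\sum\eta_t>\frac1{120}$. Hence
\[
N\le N_a+T/\omega+480X+2\le N_a+483\,T/\omega .
\]
Each block is a calm or empty interval followed by one round, and $M_t(\lambda)\le12M_t(\lambda/12)$ for every $t$. All entries are nonnegative and $3\cdot12^3<2^{13}$, so Lemma~\ref{lem:calm} yields
\begin{equation}\label{eq:growth}
P(\lambda)\le2^{13N}P(\lambda/12).
\end{equation}

\paragraph{Case 1: $N_a\le3\cdot10^8\,T/\omega$.}
Then $N\le4\cdot10^8\,T/\omega$. By \eqref{eq:growth}, Lemma~\ref{lem:poly} and \eqref{eq:jensen}, there is $\lambda'\in(0,\lambda/12]$ such that on $\mathcal Q(k,\lambda')$,
\[
\E[F^T]\ge\frac{\lambda R^2}{24\,(54N)^2}.
\]
Since $\lambda\ge\Lambda/2\ge L/(2\sqrt{n\omega S})$, this proves \eqref{eq:main}.

\paragraph{Case 2: $N_a>3\cdot10^8\,T/\omega$.}
We show that the method blows up on $\mathcal Q(k,\lambda)$. As $w^0=y^0=R$ and $z_i^0=0$, Lemma~\ref{lem:det} gives $G_1\ge\omega\lambda^2m_0^2R^4/k$. Apply Lemma~\ref{lem:gain} to the active blocks and Lemma~\ref{lem:det} to all other rounds. By \eqref{eq:damp} and $\log(1+x)\ge x/2$ on $[0,1]$,
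\[
\sqrt{G_T}\ge\sqrt{G_1}\,\exp\Big(-64X+\frac{N_a}{4\cdot10^6k}\Big)\ge\frac{\lambda m_0R^2}{\sqrt k}\,e^{11X}.
\]
By \eqref{eq:dyn}, $\|w^T-w^{T-1}\|_2=\sqrt{p_{T-1}}\,o_{T-1}\|u^{T-1}\|_2\ge\ell_{T-1}\|u^{T-1}\|_2$. Therefore
\[
\ell_{T-1}\sqrt{G_T}\le\|w^{T-1}\|_2\,\|w^T-w^{T-1}\|_2\le2\big(\|w^{T-1}\|_2^2+\|w^T\|_2^2\big)=\frac4\lambda\,\E[F^{T-1}+F^T].
\]
Using $\lambda\ge kL/(2n)$ and \eqref{eq:X}, we obtain
\[
\E[F^{T-1}+F^T]\ge\frac{\lambda^2\mu_TR^2}{4L\sqrt k}\,e^{11X}\ge\frac{LR^2}{16n^2}\,e^{9X}\ge\frac{LR^2}{16}\,e^{5X}.
\]
This implies \eqref{eq:main}, because $\sqrt{\omega^3/(nS)}\le\omega\le T^2$. \qedb

\section{Deferred Proof for Theorem~\ref{thm:detail}}\label{app:detail}

\paragraph{Upper bound.}
Rescaling the functions and stepsizes reduces the claim to $L=1$. For $L=1$ and $1\le\omega\le n$, Theorem~2 of \cite{canita} and its proof give
\[
\E[F^{T+1}]=O\bigg(\Big(\frac{1+\sqrt{\omega^3/n}}{T^2}+\frac{\omega^3}{T^3}\Big)\big(F^0+H^0+\|x^0-x^*\|^2\big)\bigg).
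\]
The corrected form of this rate in \cite{he} has an additional coefficient $\omega^2/n$, which is at most $\sqrt{\omega^3/n}$ in our range. The last factor above is $O(R^2)$ by Assumption~\ref{asp:f}. The schedule in that theorem has $\eta_t\le1$, constant $p_t>0$, and $\theta_t\le\frac13$ decaying like $1/t$, so it is regular.

\paragraph{Lower bound.}
Fix a regular schedule and a lazy shift rule. Since $\deg P\le T$, we have $P(12L)\le2^{4T}P(L)$. Lemma~\ref{lem:poly} and \eqref{eq:jensen} with $k=n$ give $\mathcal E_T=\Omega(LR^2/T^2)$. It remains to obtain the term $\sqrt{\omega^3/n}$.

Suppose that $\theta_t\to0$. Then $\Pi_T^{1/T}\to1$, so $\limsup_T\mu_T^{1/T}=1$. Thus \eqref{eq:cond} holds with $S=1$ for infinitely many $T$. For these $T$, once large enough, Theorem~\ref{thm:main} gives $\mathcal E_{T-1}+\mathcal E_T\ge c\sqrt{\omega^3/n}\,LR^2/T^2$.

Otherwise $\underline\theta:=\inf_t\theta_t>0$. Consider $\mathcal Q(n,\lambda)$ with $\lambda=L\underline\theta/(3T)$, and let
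\[
\delta_t=\max\{|\E x^t/R-1|,\ |\E w^t/R-1|\}.
\]
The updates give $1+\delta_{t+1}\le(1+\lambda\eta_t/\theta_t)(1+\delta_t)$, so $\delta_T\le e^{1/3}-1<\frac12$. Hence $\mathcal E_T\ge\lambda R^2/8$, and $T^2\mathcal E_T\to\infty$. \qedb

\section{Deferred Proofs for the Five Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:det}}

We have $g^t=\lambda y^t+\varepsilon^t$, where
\begin{equation}\label{eq:noise}
\varepsilon^t=\frac1n\sum_{i=1}^n\big((1+\omega)\xi_i^t-1\big)\big(f_i'(y^t)-h_i^t\big).
\end{equation}
The factors $(1+\omega)\xi_i^t-1$ have mean zero and variance $\omega$, and are independent of each other and of the past. So $\varepsilon^t$ is orthogonal in $L^2$ to $w^t$ and $v^t$, and
\[
\|\varepsilon^t\|_2^2\ge\frac{\omega\lambda^2}{k^2}\sum_{i\le k}\|y^t-z_i^t\|_2^2 .
\]
Since $u^t=(1-\lambda\eta_t)v^t-\lambda m_tw^t-m_t\varepsilon^t$, it follows that
\[
G_{t+1}=(1-\lambda\eta_t)^2\Gr(w^t,v^t)+m_t^2\|w^t\|_2^2\,\|\varepsilon^t\|_2^2 .
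\]
It remains to prove $\Gr(w^t,v^t)\ge G_t$, which is trivial for $t=0$. By \eqref{eq:dyn}, the conditional mean of $(w^{t+1},v^{t+1})$ given $(w^t,u^t)$ is $(w^t+\ell_tu^t,u^t)$. The second-moment matrix of the first pair therefore dominates that of the second in the semidefinite order. Hence $\Gr(w^{t+1},v^{t+1})\ge\Gr(w^t+\ell_tu^t,u^t)=G_{t+1}$. \qedb

\subsection{Proof of Lemma~\ref{lem:plane}}

It suffices to prove that
\begin{equation}\label{eq:pair}
\tau_{t'}-\tau_t\le8(r_t+r_{t'})\qquad\text{for all }t<t'\text{ in }I.
\end{equation}
The intervals $[\tau_t-8r_t,\tau_t+8r_t]$ then meet pairwise, so they have a common point. That point shows $\lambda\Gamma(I)\le8/60$.

Let $q_t=\|\bw_t\|\|\by_t-\bz\|$, $W_t=\bw_t\wedge\bv_t$ and $\kappa_t=\bz\wedge\bv_t$. From \eqref{eq:plane},
\[
W_{t+1}=\bw_t\wedge\bv_{t+1}=W_t-\lambda m_to_tW_t+\frac{\lambda m_t}k\,\bw_t\wedge(\by_t-\bz).
\]
Thus $|W_{t+1}-W_t|\le\lambda m_tr_t\max\{1,|W_t|\}$, and by induction $|W_t-1|\le\frac1{30}$ on $I$. In particular,
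\begin{equation}\label{eq:zw}
|\bz\wedge\bw_t|\le|\by_t\wedge\bw_t|+q_t=o_tW_t+q_t\le2r_t .
\end{equation}
Next, $\kappa_{t+1}-\kappa_t=-\lambda m_t(1-\frac1k)(\bz\wedge\bw_t+o_t\kappa_t)$, which has modulus at most $\lambda m_tr_t(2+|\kappa_t|)$. It follows that $2+|\kappa_t|\le e^{1/60}(2+|\kappa_s|)$, and then that
\begin{equation}\label{eq:kappa}
|\kappa_t-\kappa_s|\le(2+|\kappa_s|)/30\qquad(t\in I).
\end{equation}

\paragraph{Case 1: $|\kappa_s|\ge\frac13$.}
By \eqref{eq:kappa}, all $\kappa_t$ have the same sign and $|\kappa_t|\ge\frac{23}{30}|\kappa_s|\ge\frac14$. Since
\[
\bz\wedge(\bw_{t'}-\bw_t)=\sum_{j=t}^{t'-1}\ell_j\kappa_{j+1},
\]
inequality \eqref{eq:pair} follows from \eqref{eq:zw}.

\paragraph{Case 2: $|\kappa_s|<\frac13$.}
Now $|\kappa_t|\le\frac12$. Hence $\|\by_t-\bz\|\|\bv_t\|\ge W_t-\kappa_t\ge\frac14$, and also $\|\bw_t\|\|\bv_t\|\ge W_t\ge\frac34$. These two bounds give
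\[
\|\bw_t\|\le4q_t\|\bv_t\|,\qquad \|\by_t-\bz\|\le\tfrac43q_t\|\bv_t\|.
\]
Consequently,
\[
\|\bv_{t+1}-\bv_t\|\le\lambda m_t\big(\|\bw_t\|+o_t\|\bv_t\|+\|\by_t-\bz\|\big)\le6\lambda m_tr_t\|\bv_t\|,
\]
so $\|\bv_t-\bv_s\|\le(e^{1/10}-1)\|\bv_s\|\le\frac12\|\bv_s\|$ on $I$. This yields
\[
\|\bw_{t'}-\bw_t\|\ge\tfrac12(\tau_{t'}-\tau_t)\|\bv_s\|,\qquad \|\bw_t-\bz\|\le\tfrac43r_t\|\bv_t\|\le2r_t\|\bv_s\| .
\]
Since $\bv_s\neq0$, the triangle inequality proves \eqref{eq:pair}. \qedb

\subsection{Proof of Lemma~\ref{lem:gain}}

We may assume $G_s>0$. By Lemma~\ref{lem:det}, the span $\mathcal H$ of $w^s$ and $v^s$ in $L^2$ is then a Euclidean plane. Orient it so that $w^s\wedge v^s=A$, where $A:=\Gr(w^s,v^s)^{1/2}\ge\sqrt{G_s}$.

Fix $i\le k$. Let $E$ be the event that both masks of machine $i$ drop the first coordinate in every round of $I$. It is independent of the history before round $s$, and
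\[
\Pr(E)\ge(1+1/\omega)^{-2|I|}\ge e^{-2}.
\]
For a random variable $Y$, let $\pi(Y)$ be the orthogonal projection of $Y\mathbf 1_E/\Pr(E)$ onto $\mathcal H$. The map $\pi$ is linear and, by independence, fixes $\mathcal H$ pointwise. For $Z\in\mathcal H$ we have $\|Z\mathbf 1_E\|_2=\sqrt{\Pr(E)}\,\|Z\|_2$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:pi}
\|\pi(Y)\|_2\le\|Y\|_2/\sqrt{\Pr(E)}\le e\,\|Y\|_2 .
\end{equation}

On $E$, Assumption~\ref{asp:lazy} gives $z_i^t=z_i^s$ for all $t\in I$. The $i$-th term of \eqref{eq:noise} then equals $-\frac\lambda k(y^t-z_i^s)$. Each other term has a centered factor that is independent of the history before round $t$ and of all masks of machine $i$, taken jointly. So $\pi$ annihilates it, and
\[
\pi(g^t)=\lambda\pi(y^t)-\tfrac\lambda k\big(\pi(y^t)-\pi(z_i^s)\big).
\]
Similarly, $\pi((\chi_t-p_t)u^t)=0$. Applying $\pi$ to \eqref{eq:dyn} shows that the vectors
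\[
(\bw_t,\bv_t,\by_t,\bz)=A^{-1/2}\big(\pi(w^t),\pi(v^t),\pi(y^t),\pi(z_i^s)\big)
\]
satisfy \eqref{eq:plane} and $\bw_s\wedge\bv_s=1$.

Since $I$ is active, Lemma~\ref{lem:plane} forces $\lambda\sum_Im_tr_t>\frac1{60}$, while $\lambda\sum_Im_to_t=\lambda\sum_I\eta_t\le\frac1{120}$. Using $\pi(z_i^s)=\pi(z_i^t)$ and \eqref{eq:pi}, we get
\[
\lambda\sum_{t\in I}m_t\|w^t\|_2\,\|y^t-z_i^t\|_2\ge\frac A{120e^2}.
\]
By Cauchy--Schwarz and $|I|\le\omega$,
\[
\omega\lambda^2\sum_{t\in I}m_t^2\|w^t\|_2^2\,\|y^t-z_i^t\|_2^2\ge\frac{A^2}{120^2e^4}\ge10^{-6}G_s .
\]
This holds for each $i\le k$, so the additive terms in Lemma~\ref{lem:det} sum over $I$ to at least $10^{-6}G_s/k$. All factors $(1-\lambda\eta_t)^2$ with $t\in I$ lie in $[0,1]$. Unrolling Lemma~\ref{lem:det} over $I$ completes the proof. \qedb

\subsection{Proof of Lemma~\ref{lem:calm}}

Let $K_I(r)$ be the product $M_I(r)$ with each entry $1+r\eta_t$ replaced by $1$. For $r\ge0$ we have, entrywise,
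\begin{equation}\label{eq:K}
K_I(r)\le M_I(r)\le K_I(r)\prod_{t\in I}(1+r\eta_t).
\end{equation}
Write $I=\{s,\dots,s'-1\}$. Expanding the product expresses $K_I(r)-K_I(0)$ as the sum, over all nonempty chains $t_1<\dots<t_j$ in $I$, of the nonnegative matrices
\[
r^j\prod_{a=1}^jm_{t_a}\prod_{a=1}^{j-1}(\tau_{t_{a+1}}-\tau_{t_a})\;\begin{pmatrix}\tau_{s'}-\tau_{t_j}\\1\end{pmatrix}\begin{pmatrix}1&\ \tau_{t_1}-\tau_s\end{pmatrix}.
\]
Let $\tau$ attain the minimum in $\Gamma(I)$, and consider a chain with $j\ge3$. If $\tau_{t_2}\le\tau$, its term is at most $r\,m_{t_1}|\tau_{t_1}-\tau|$ times the term of the chain without $t_1$. Otherwise $\tau_{t_{j-1}}\ge\tau_{t_2}>\tau$, and its term is at most $r\,m_{t_j}|\tau_{t_j}-\tau|$ times the term of the chain without $t_j$. Repeat this deletion until two indices remain.

The original chain is determined by the remaining pair and the set of deleted indices. If $K_I^{\le2}$ denotes the part of $K_I$ of degree at most two, we conclude that
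\[
K_I(\lambda)\le K_I^{\le2}(\lambda)\prod_{t\in I}\big(1+\lambda m_t|\tau_t-\tau|\big)\le e^{\lambda\Gamma(I)}\,12^2K_I(\lambda/12).
\]
The claim follows from \eqref{eq:K} and $e^{1+1/120}<3$. \qedb

\subsection{Proof of Lemma~\ref{lem:poly}}

We use two classical inequalities of Bernstein \cite{be}. If a polynomial $U$ of degree at most $D$ satisfies $|U|\le1$ on $[-1,1]$, then
\[
|U'(0)|\le D,\qquad |U(\mathrm i)|\le(1+\sqrt2)^D,\qquad\text{where }\mathrm i^2=-1 .
\]
Let $Q(z)=zP(-rz^2)$ and $A=\max_{[-1,1]}|Q|$. The maximum in the lemma equals $rA^2$. Let $U$ be the part of $Q$ of degree at most $2J+1$, and let $\varrho$ be the sum of the moduli of the remaining coefficients. Since $P$ has nonnegative coefficients,
\[
\varrho\le12^{-J-1}P(12r)\le\tfrac1{12}\,6^{-J}P(r).
\]
On $[-1,1]$ we have $|U|\le A+\varrho$. As $(1+\sqrt2)^2<6$,
\[
P(r)=|Q(\mathrm i)|\le3\cdot6^J(A+\varrho)+\varrho\le4\cdot6^J(A+\varrho).
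\]
The last two displays give $\varrho\le(A+\varrho)/3$, so $\varrho\le A$. Hence $1=U'(0)\le(2J+1)\cdot2A$. \qedb

\section{Deferred Proof for Theorem~\ref{thm:ls}}\label{app:ls}

The notation here is independent of Appendices~\ref{app:main}--\ref{app:lemmas}.

\subsection{The parameters}

Set
\begin{equation}\label{eq:par1}
\rho=\frac1{400(1+\omega)},\qquad \nu=(1-\rho)(1-4\rho),\qquad \eta=\frac1{L\big(9+1500\,\omega/(\rho n)\big)} .
\end{equation}
Starting from $a_0=\rho\eta$, $\zeta_0=\eta/4$, $B_0=\eta/2$ and $V_0=\eta^2/16$, define
\begin{equation}\label{eq:par2}
\begin{gathered}
a_{t+1}=a_t+\min\{\rho a_t,\eta\},\qquad \zeta_{t+1}=\nu(\zeta_t+a_t),\qquad B_{t+1}=B_t+(1-\rho)a_t-\rho\zeta_t,\\
b_t=a_t(\zeta_{t+1}-B_{t+1}+B_t),\qquad V_{t+1}=\nu V_t+b_t .
\end{gathered}
\end{equation}
Algorithm~\ref{alg:ls} uses
\begin{equation}\label{eq:par3}
\theta_t=1-\frac{B_t}{B_{t+1}},\qquad \eta_t=a_t\theta_t,\qquad \gamma_t=\frac{\rho V_t}{B_{t+1}},\qquad \alpha_t=\frac{b_t}{V_{t+1}} .
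\end{equation}
We have $1-5\rho\le\nu\le1-4\rho$ and $a_t\le a_{t+1}\le(1+\rho)a_t$. The initial values are $\zeta_0=a_0/(4\rho)$, $B_0=a_0/(2\rho)$ and $V_0=a_0^2/(16\rho^2)$. Induction on $t$ gives, in the order listed,
\begin{gather*}
\frac{a_{t+1}}{8\rho}\le\zeta_{t+1}\le\frac{a_t}{4\rho},\qquad \frac23a_t\le B_{t+1}-B_t\le a_t,\qquad B_t\ge\frac{a_t}{2\rho}\ge2\zeta_t,\\
\frac{a_t^2}{9\rho}\le b_t\le\frac{a_t^2}{4\rho},\qquad \frac{a_{t+1}^2}{72\rho^2}\le V_{t+1}\le\frac{a_t^2}{16\rho^2}.
\end{gather*}
The lower bounds on $\zeta_{t+1}$ and $V_{t+1}$ use $(1-5\rho)(1+8\rho)\ge1+\rho$ and $1+3\rho\ge(1+\rho)^2$. In particular, $\frac{16}9\rho\le\alpha_t\le18\rho$.

From $a_{t+1}^2-a_t^2\le2\eta a_{t+1}$ we get $a_t^2\le2\eta\sum_{j\le t}a_j\le3\eta B_{t+1}$. Hence
\begin{equation}\label{eq:step}
\tfrac23a_t^2\le B_{t+1}\eta_t\le a_t^2,\qquad \eta_t\le3\eta\le\frac1{3L},\qquad \gamma_t=\Theta(\eta_t/\rho).
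\end{equation}
For the analysis, put $C_t=\frac{B_t-\zeta_t}{4(1-\rho)}$ and $N_t=a_t+B_t+4\rho C_t$. Then \eqref{eq:par2} and the bounds above imply
\begin{equation}\label{eq:mass}
B_{t+1}=(1-\rho)N_t,\qquad C_{t+1}=(1-4\rho)C_t+\rho N_t,\qquad C_t\ge\frac{B_t}8\ge\frac{B_{t+1}}9\ge\frac{a_t^2}{27\eta}.
\end{equation}
Finally, let $q_t=\rho N_t/C_{t+1}=4\rho B_{t+1}/(B_{t+1}-\zeta_{t+1})\le8\rho$.

\subsection{The hidden third sequence}

Write $F(x)=f(x)-f(x^*)$. Define probability measures $\pi_0=\delta_{x^0}$ and $\pi_{t+1}=(1-q_t)\pi_t+q_t\delta_{y^t}$. Let $\bar y^t$, $\bar F_t$ and $\bar h_i^t$ be the $\pi_t$-averages of $x$, $F(x)$ and $\nabla f_i(x)$. We claim that
\[
Z_t:=B_t(w^t-x^t)-(B_t-\zeta_t)(\bar y^t-x^t)=V_th^t .
\]
Both sides vanish at $t=0$. If the claim holds at $t$, then the definition of $y^t$ gives
\begin{equation}\label{eq:y}
B_{t+1}(y^t-x^t)=B_t(w^t-x^t)-\rho Z_t .
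\end{equation}
By \eqref{eq:mass},
\[
(B_{t+1}-\zeta_{t+1})(\bar y^{t+1}-x^t)=(1-4\rho)(B_t-\zeta_t)(\bar y^t-x^t)+4\rho B_{t+1}(y^t-x^t).
\]
Subtracting this from $B_{t+1}(y^t-x^t)$ and using \eqref{eq:y} leaves $\nu Z_t$. Since $w^{t+1}=y^t-\eta_tg^t$ and $x^{t+1}=x^t-a_tg^t$, we obtain
\[
Z_{t+1}=\nu Z_t+(\zeta_{t+1}a_t-B_{t+1}\eta_t)g^t=\nu V_th^t+b_tg^t=V_{t+1}h^{t+1},
\]
where the last step uses $h^{t+1}=(1-\alpha_t)h^t+\alpha_tg^t$. This proves the claim. Dividing \eqref{eq:y} by $1-\rho$ now gives the three-point coupling
\begin{equation}\label{eq:three}
N_ty^t=a_tx^t+B_tw^t+4\rho C_t\bar y^t .
\end{equation}

\subsection{The potential function}

Let $\E_t$ denote expectation given the history before round $t$, and define
\begin{gather*}
Y_t=\frac1n\sum_i\|\nabla f_i(y^t)-\bar h_i^t\|^2,\qquad H_t=\frac1n\sum_i\|h_i^t-\bar h_i^t\|^2,\\
\Psi_t=B_tF(w^t)+C_t\bar F_t+\tfrac12\|x^t-x^*\|^2 .
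\end{gather*}
Convex $L$-smooth functions satisfy \cite[Theorem 2.1.5]{nesterov}
\[
f_i(x)\ge f_i(y)+\langle\nabla f_i(y),x-y\rangle+\tfrac1{2L}\|\nabla f_i(x)-\nabla f_i(y)\|^2 .
\]
Averaging over $i$ and $x\sim\pi_t$, and applying Jensen's inequality, gives $\langle\nabla f(y^t),y^t-\bar y^t\rangle\ge F(y^t)-\bar F_t+Y_t/(2L)$. With \eqref{eq:three} and convexity, this yields
\[
a_t\langle\nabla f(y^t),x^t-x^*\rangle\ge N_tF(y^t)-B_tF(w^t)-4\rho C_t\bar F_t+\frac{2\rho C_t}LY_t .
\]
The estimator $g^t$ is unbiased, with conditional variance $\sigma_t^2\le\frac{2\omega}n(Y_t+H_t)$. Smoothness, \eqref{eq:step} and the update of $x^t$ give
\begin{align*}
B_{t+1}\E_tF(w^{t+1})&\le B_{t+1}F(y^t)-\tfrac12a_t^2\|\nabla f(y^t)\|^2+\tfrac16a_t^2\sigma_t^2,\\
\tfrac12\E_t\|x^{t+1}-x^*\|^2&=\tfrac12\|x^t-x^*\|^2-a_t\langle\nabla f(y^t),x^t-x^*\rangle+\tfrac12a_t^2\big(\|\nabla f(y^t)\|^2+\sigma_t^2\big).
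\end{align*}
Also $C_{t+1}\bar F_{t+1}=(1-4\rho)C_t\bar F_t+\rho N_tF(y^t)$. Adding these relations, we get
\begin{equation}\label{eq:psi}
\E_t\Psi_{t+1}\le\Psi_t-\frac{2\rho C_t}LY_t+\frac{4\omega a_t^2}{3n}(Y_t+H_t).
\end{equation}

For the shifts, we have
\[
h_i^{t+1}-\bar h_i^{t+1}=(1-\alpha_t)(h_i^t-\bar h_i^t)+(\alpha_t-q_t)(\nabla f_i(y^t)-\bar h_i^t)+\alpha_t(\Delta_i^t-\E_t\Delta_i^t).
\]
Convexity of $\|\cdot\|^2$ and $(\alpha_t-q_t)^2/\alpha_t\le\max\{\alpha_t,q_t^2/\alpha_t\}\le36\rho$ give
\[
\E_tH_{t+1}\le(1-\alpha_t)H_t+36\rho Y_t+2\omega\alpha_t^2(Y_t+H_t).
\]
Multiply by $V_{t+1}$ and use
\[
V_{t+1}(1-\alpha_t)=\nu V_t\le V_t-\frac{a_t^2}{18\rho},\qquad 36\rho V_{t+1}\le\frac{81a_t^2}{36\rho},\qquad 2\omega\alpha_t^2V_{t+1}\le9\omega a_t^2\le\frac{a_t^2}{36\rho}.
\]
The result is
\begin{equation}\label{eq:H}
V_{t+1}\E_tH_{t+1}\le V_tH_t+\frac{a_t^2}{36\rho}(82Y_t-H_t).
\end{equation}
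Let $\Phi_t=\Psi_t+\frac{48\rho\omega}nV_tH_t$. By \eqref{eq:psi}, \eqref{eq:H}, \eqref{eq:mass} and the choice of $\eta$,
\[
\E_t\Phi_{t+1}\le\Phi_t+a_t^2\Big(\frac{111\,\omega}n-\frac{2\rho}{27\eta L}\Big)Y_t\le\Phi_t .
\]
Since $B_0+C_0\le\eta\le1/(9L)$, $F(x^0)\le LR^2/2$ and $H_0=H^0\le L^2R^2$, we have $\Phi_0\le R^2$.

Finally, let $t_0=\lceil\frac4\rho\log\frac1\rho\rceil$. The sequence $a_t$ grows by the factor $1+\rho$ until it reaches $\eta/\rho$, which happens by round $t_0$, and it grows by $\eta$ per round afterwards. So $a_t\ge\eta(t-t_0+1)$ for $t\ge t_0$, and $B_T\ge\eta(T-t_0)^2/3$. We conclude that
\[
\E[F^T]\le\frac{\Phi_0}{B_T}\le\frac{3R^2}{\eta(T-t_0)^2},\qquad\text{where}\quad\frac1\eta=O\Big(\Big(1+\frac{\omega^2}n\Big)L\Big).
\]
\qedb

\end{document}
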